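# Dimension and Memory Limits for Variable Selection in Regression Models with Time Series and Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency results for high-dimensional regression with long-memory, heteroscedastic errors restrict the number $p$ of candidate variables to a power of the sample size $n$ that shrinks as the memory parameter $d$ grows. We determine how much of this restriction is intrinsic. Suppose that each sample covariance of the regressors is root-$n$ accurate in $L_{2q}$, the coefficient vector and the columns of the inverse covariance matrix are $L_1$-bounded, and the innovations and scale factors of the errors have more than $1/d$ moments. For $n\le p\le n^q$, the coefficient size needed for uniformly consistent selection is of order $n^{d-1/2}+(p/n^q)^{1/(2q-1)}$. If the covariance matrix also has bounded eigenvalues, the minimax prediction error is of order $n^{-(1-2d)/(2-2d)}+(p/n^q)^{1/(2q-1)}$. In both rates the second term is exact, and the first is exact up to a logarithmic factor. In particular, coefficients bounded away from zero can be selected if and only if $p=o(n^q)$, whatever the value of $d$. We also improve the known error bound for the orthogonal greedy algorithm, and show by example that the improved bound fails at $p\asymp n^{q/2}$.

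**Keywords:** Heteroscedasticity, Long-range dependence, Minimax lower bound, Orthogonal greedy algorithm, Variable selection

## 1 Introduction

Consider observations from the regression model

$$y_t=\boldsymbol x_t^\top\boldsymbol\beta+\eta_t,\qquad \eta_t=\sigma_t\epsilon_t,\qquad \epsilon_t=\sum_{j=0}^\infty\psi_jw_{t-j},\qquad t=1,\dots,n, \tag{1}$$

where $\boldsymbol x_t\in\mathbb R^p$ is a stationary input series with covariance matrix $\boldsymbol\Gamma$, $\sigma_t>0$ is an exogenous scale factor, and $\psi_j=O(j^{d-1})$ for some $0<d<1/2$. One would like to identify $N_n=\{j:\beta_j\ne0\}$, and to find an estimate with small prediction error

$$\mathcal L(\hat{\boldsymbol\beta})=(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\boldsymbol\Gamma(\hat{\boldsymbol\beta}-\boldsymbol\beta).$$

Chiou, Guo and Ing (2020), hereafter CGI, study both problems using the orthogonal greedy algorithm (OGA) and the information criterion of Ing and Lai (2011). Like Hsu et al. (2019), they restrict the serial dependence of the inputs only through the moment bound

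$$\max_{1\le i,j\le p}E\Big|n^{-1/2}\sum_{t=1}^n(x_{ti}x_{tj}-\Gamma_{ij})\Big|^{2q}\le C_0,\qquad q\ge2. \tag{2}$$

For $L_1$-bounded $\boldsymbol\beta$, their results are governed by the product

$$n^{d-1/2}\,p^{1/\underline q},\qquad \underline q<q. \tag{3}$$

This product is their best bound for $\mathcal L$, and their selection theorem requires $\min_{j\in N_n}\beta_j^2$ to dominate it. Hence $p$ must be $o(n^{q(1/2-d)})$, which excludes $p\ge n$ when $d$ is close to $1/2$. It is natural to ask whether any power of $p$ is needed, and whether memory really lowers the admissible dimension.

To our knowledge, earlier work does not answer these questions. With independent Gaussian errors, the minimax rate over $L_1$-balls is $(\log p/n)^{1/2}$ (Raskutti et al., 2011). Ing (2020) shows that OGA attains this rate for dependent data when the relevant sample moments concentrate uniformly at the same rate. Wu and Wu (2016) and Han and Tsay (2020) give sufficient growth conditions on $p$ for the Lasso under finite moments, and Kaul (2014) treats the Lasso under long memory. For independent inputs, rare events can defeat a particular algorithm, but weak moment or small-ball conditions still keep sparse vectors identifiable at a cost logarithmic in $p$ (Oliveira, 2016; Lecué and Mendelson, 2017).

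In this paper, we show that under (2) a power of $p$ is unavoidable for every method, and we identify it. The relevant quantity is

$$\delta_n=\min\{1,(p/n^q)^{1/(2q-1)}\}.$$

Under the conditions of Section 3.1, and for $p\ge n$, the optimal replacements for (3) are

$$\min_{j\in N_n}|\beta_j|\gg n^{d-1/2}+\delta_n\qquad\text{and}\qquad \mathcal L\asymp n^{-(1-2d)/(2-2d)}+\delta_n, \tag{4}$$

up to a logarithmic factor in the first term of each. The costs of memory and dimension therefore add, whereas in (3) they multiply.

The lower bounds hold within CGI's moment, sparsity and covariance assumptions. The matching upper bounds use their covariance assumption for subsets of all sizes, more than $1/d$ error moments (which they already have if $d>1/4$), and, for prediction, bounded eigenvalues of $\boldsymbol\Gamma$.

The main novelties are the term $\delta_n$ and the absence of any interaction between the two terms. The rate $n^{d-1/2}$ is classical for estimating a mean (Adenstedt, 1974). Our lower bound for the memory term adapts the low-frequency arguments of Hall and Hart (1990) and Wang (1996); see also the penalty $(m/n)^{1-2d}$ of Caron et al. (2021).

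Section 2 introduces two procedures. Section 3 gives the lower bounds, shows that they can be attained, and examines OGA and the dispersion variables. Section 4 compares the exponents with those of CGI, and Section 5 concludes. All proofs are in the Appendix.

We use the following notation. The design matrix is $\boldsymbol X=(\boldsymbol X_1,\dots,\boldsymbol X_p)$, and $\hat{\boldsymbol\Gamma}=\boldsymbol X^\top\boldsymbol X/n$. For $n$-vectors, $\langle\boldsymbol a,\boldsymbol b\rangle_n=\boldsymbol a^\top\boldsymbol b/n$ and $\|\boldsymbol a\|_n^2=\langle\boldsymbol a,\boldsymbol a\rangle_n$. For an index set $J$ of cardinality $\sharp(J)$, $\boldsymbol H_J$ is the projection onto the span of $\{\boldsymbol X_j:j\in J\}$, $\hat{\boldsymbol\beta}(J)\in\mathbb R^p$ is the least squares estimate supported on $J$, and $\boldsymbol v_J$ is $\boldsymbol v$ with its entries outside $J$ set to zero. The letters $c$ and $C$ denote positive constants free of $n$ and $p$.

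## 2 Methodology

The usual analysis controls all $p^2$ entries of $\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma$ at once, which (2) permits only when $p=o(n^{q/2})$. For larger $p$, some irrelevant variables may be almost collinear in the sample. However, $N_n$ is nonrandom and is unlikely to be involved in such an accident. Both procedures below exploit this fact.

Let $M$ be the constant in (C4) below. Given an integer $K_n$, call a set $J$ *stable* if $\sharp(J)\le K_n$ and

$$\|\boldsymbol v_J\|_2\le(2M)^{1/2}\|\boldsymbol X\boldsymbol v\|_n+\tfrac14\|\boldsymbol v\|_2\quad\text{for all $\boldsymbol v$ with at most $2K_n$ nonzero entries.} \tag{5}$$

Stability can be checked without knowing $\boldsymbol\Gamma$, and the empty set is always stable.

**Algorithm 1: Stable subset search**

1. Given a penalty $G_n\ge0$, let $\hat N_n$ minimize $\|(\boldsymbol I-\boldsymbol H_J)\boldsymbol y\|_n^2+\sharp(J)G_n$ over all stable sets $J$.
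2. Output $\hat N_n$ and $\hat{\boldsymbol\beta}(\hat N_n)$.

The purpose of (5) is that two stable sets cannot be confused with each other. If $S$ and $J$ are stable, adding their inequalities gives

$$\|\boldsymbol v\|_2^2\le32M\|\boldsymbol X\boldsymbol v\|_n^2\quad\text{for all $\boldsymbol v$ supported on $S\cup J$.} \tag{6}$$

Algorithm 1 is an exhaustive search. The second procedure solves only a few convex programs. It is the proximal point method (Rockafellar, 1976), stopped early, with $R$ denoting an upper bound for $\|\boldsymbol\beta\|_1$.

**Algorithm 2: Proximal least squares**

1. Set $\tilde{\boldsymbol\beta}_0=\boldsymbol0$. For $k=1,\dots,T$, let $\tilde{\boldsymbol\beta}_k$ minimize $\|\boldsymbol y-\boldsymbol X\boldsymbol v\|_n^2+\|\boldsymbol v-\tilde{\boldsymbol\beta}_{k-1}\|_2^2$ subject to $\|\boldsymbol v\|_1\le R$.
2. Output $\tilde{\boldsymbol\beta}_T$.

Each step is nonexpansive, so accidental collinearity cannot amplify earlier errors. Hardt et al. (2016) use nonexpansiveness in a similar way for gradient methods.

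## 3 Theoretical Properties

### 3.1 Lower Bounds

Fix $0<d<1/2$, $q\ge2$, $r>1/d$, $R>0$, $M\ge1$, and a sufficiently large constant $C_0$. We work under the following conditions.

**(C1)** The $w_t$ are i.i.d. with mean 0 and variance 1, and are independent of $\{(\boldsymbol x_t,\sigma_t)\}$. Moreover, $\psi_0=1$, $|\psi_j|\le C_0(1+j)^{d-1}$, $E|w_1|^r\le C_0$, and $\sup_tE\sigma_t^r\le C_0$.

**(C2)** $\{\boldsymbol x_t\}$ is covariance stationary with zero means and unit variances, and satisfies (2).

**(C3)** $\|\boldsymbol\beta\|_1\le R$.

**(C4)** Every column of $\boldsymbol\Gamma^{-1}$ has $L_1$-norm at most $M$.

Let $\mathcal P_n$ be the class of models satisfying (C1)–(C4) at sample size $n$, and let $\mathcal P_n(b)$ be the subclass in which $|\beta_j|\ge b$ for all $j\in N_n$. Our asymptotic upper bounds hold along every sequence of such models, and hence uniformly.

These conditions relate to those of CGI as follows.

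(1). (C2) and (C3) are their (A2) and (A4), with $q=q_2$.

(2). Their (A1)(a) supplies the moments in (C1) with $r=\max\{q_1,4\}$, so $r>1/d$ is automatic when $d>1/4$. If $r\le1/d$, our upper bounds hold with $d$ replaced by any number in $(1/r,1/2)$.

(3). Their (A5) requires, for $\sharp(J)\le K_{\mathrm L,n}$, that the covariance matrix of $(x_{tj},j\in J)$ have eigenvalues above $\delta_{\mathrm L}$, and that the population regression of any other input on these inputs have coefficients of $L_1$-norm at most $M_{\mathrm L}$. If this holds for all $J$, the block inverse formula gives (C4) with $M=(1+M_{\mathrm L})/\delta_{\mathrm L}$. Note also that (C4) implies $\lambda_{\min}(\boldsymbol\Gamma)\ge1/M$.

**Theorem 1.** *Let $p\ge n$. For all large $n$ and all $0<b\le R$,*

$$\inf_{\hat N}\sup_{\mathcal P_n(b)}P(\hat N\ne N_n)\ge c\min\{1,(\delta_n/b)^{2q-1}\}+c\exp(-Cb^2n^{1-2d}), \tag{7}$$

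*and*

$$\inf_{\hat{\boldsymbol\beta}}\sup_{\mathcal P_n}P\Big(\mathcal L(\hat{\boldsymbol\beta})\ge c\{n^{-(1-2d)/(2-2d)}+\delta_n\}\Big)\ge\frac14. \tag{8}$$

*Both bounds remain true when the suprema are restricted to models with $\boldsymbol\Gamma=\boldsymbol I$, strictly stationary inputs with bounded moments of every order, Gaussian errors, and $\sigma_t=1$.*

The term $\delta_n$ is not caused by heavy marginal tails, since every input in our construction is Gaussian white noise. The inputs are divided into groups of size $s$, and during long episodes the sum of each group coincides, up to sign, with that of a randomly chosen partner. A given pair of inputs then has correlation $\pm1/s$ with probability of order $s/p$, which (2) tolerates when $s\ge1/\delta_n$. This argument works for any error process, so it also applies to CGI's martingale difference model (their Model II).

### 3.2 Attainability

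Define

$$\lambda_n=(\log n/n)^{1/2-d},\qquad \rho_n=(\log n/n)^{(1-2d)/(2-2d)}.$$

**Theorem 2.** *Assume* (C1)–(C4).

(a) *Suppose that $|\beta_j|\ge b_n$ for all $j\in N_n$, where $b_n\le R$, and*

$$K_n\ge\lfloor R/b_n\rfloor,\qquad K_n\delta_n=o(1),\qquad \lambda_n^2/G_n=o(1),\qquad G_n/b_n^2=o(1). \tag{9}$$

*Then Algorithm 1 satisfies $P(\hat N_n=N_n)\to1$. Tuning parameters obeying* (9) *exist whenever $b_n/(\lambda_n+\delta_n)\to\infty$.*

(b) *Suppose that $\lambda_{\max}(\boldsymbol\Gamma)\le M$. For every $\varrho>0$ there are constants $c_\varrho,C_\varrho>0$ such that Algorithm 1, with $G_n=0$ and $K_n=\lfloor c_\varrho/(\rho_n+\delta_n)\rfloor$, satisfies*

$$P\big(\mathcal L(\hat{\boldsymbol\beta}(\hat N_n))>C_\varrho(\rho_n+\delta_n)\big)\le\varrho\quad\text{for all large }n.$$

Theorems 1 and 2 establish (4). When $p\ge n$ and $\delta_n\ge\lambda_n$, no logarithmic gap remains: uniformly consistent selection is possible if and only if $b_n/\delta_n\to\infty$. Likewise, when $\delta_n\ge\rho_n$, the minimax prediction rate under bounded eigenvalues is exactly $\delta_n$.

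The next result shows that the prediction rate can be reached, up to logarithms, without an exhaustive search.

**Theorem 3.** *Assume* (C1)–(C4) *and $p\le n^q$. For any nonrandom $T=T_n$, Algorithm 2 satisfies*

$$\|\tilde{\boldsymbol\beta}_T-\boldsymbol\beta\|_2^2\le2R^2e^{-T/M}+O_p(T\rho_n+T^2\delta_n).$$

*In particular, if $\lambda_{\max}(\boldsymbol\Gamma)\le M$ and $T=\lceil M\log n\rceil$, then $\mathcal L(\tilde{\boldsymbol\beta}_T)=O_p((\rho_n+\delta_n)\log^2n)$.*

### 3.3 The Range of Validity of OGA

Starting from $\hat J_0=\emptyset$, OGA obtains $\hat J_m$ by adding to $\hat J_{m-1}$ an index that maximizes $|\boldsymbol X_j^\top(\boldsymbol I-\boldsymbol H_{\hat J_{m-1}})\boldsymbol y|/\|\boldsymbol X_j\|_2$. Theorem 1 of CGI says that its prediction error is $O_p(m^{-1})$ for $m$ up to order $n^{1/2-d}p^{-1/\underline q}$. This bound in fact holds for polynomially more iterations.

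**Theorem 4.** *Assume* (C1)–(C3), *and either* (C4) *or CGI's* (A5) *with $K_{\mathrm L,n}=K_n$. If $1\le K_n\le1/\rho_n$ and $K_n=o(n^{1/2}p^{-1/q})$, then*

$$\max_{1\le m\le K_n}m\,\mathcal L(\hat{\boldsymbol\beta}(\hat J_m))=O_p(1). \tag{10}$$

Thus OGA attains the rate $\rho_n$ when $p^{1/q}=o(n^{1/2}\rho_n)$. With a slowly growing $K_n$, it is consistent for prediction whenever $p=o(n^{q/2})$. The latter range cannot be enlarged in (10).

**Theorem 5.** *Let $n^{q/2}\le p\le n^q$. There are models in $\mathcal P_n$, with $\boldsymbol\Gamma=\boldsymbol I$ and i.i.d. standard normal $\eta_t$, for which*

$$P\Big(\min_{2\le m\le n^{1/4}/2}\mathcal L(\hat{\boldsymbol\beta}(\hat J_m))\ge R^2/9\Big)\to1.$$

*Consequently,* (10) *fails in these models for every $K_n\to\infty$.*

### 3.4 The Largest Dimensions for Selecting Both Sets of Variables

CGI also model the scale factor as $\sigma_t^2=\exp(\alpha_0+\boldsymbol z_t^\top\boldsymbol\alpha)$, with $\boldsymbol z_t\in\mathbb R^{p_{\mathrm D}}$, and select $N_{\mathrm D,n}=\{j:\alpha_j\ne0\}$. For this problem we add the following condition, whose two moment bounds are implied by their (A1′).

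**(C5)** $(\boldsymbol z_t,\boldsymbol\alpha)$ satisfies (C2)–(C4) with $(p_{\mathrm D},q_{\mathrm D})$ in place of $(p,q)$, and $\{w_t\}$ is independent of $\{(\boldsymbol x_t,\boldsymbol z_t)\}$. None of $\alpha_0$, $\{\psi_j\}$ and the law of $w_1$ depends on $n$. Moreover, $E|\log\epsilon_1^2|^4<\infty$, and $\max_jE|\sum_t\xi_tz_{tj}|^4\le C_0(\sum_t\xi_t^2)^2$ for all real $\xi_1,\dots,\xi_n$.

Suppose that all nonzero entries of $\boldsymbol\beta$ and $\boldsymbol\alpha$ have absolute value at least a fixed $b\in(0,R]$, and fix $T$ with $2R^2e^{-T/M}<b^2/4$. Let $\tilde N_n$ contain the indices at which $\tilde{\boldsymbol\beta}_T$ exceeds $b/2$ in absolute value. Following CGI, form

$$\hat{\boldsymbol\eta}=(\boldsymbol I-\boldsymbol H_{\tilde N_n})\boldsymbol y,\qquad \ell_t=\log\max\{\hat\eta_t^2,(\log n)^{-2}\}.$$

Obtain $\tilde N_{\mathrm D,n}$ by applying Algorithm 2 and the same threshold to the responses $\ell_t-\bar\ell$ and the inputs $\boldsymbol z_t$.

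**Theorem 6.** *Let $b$ be fixed as above. Assume* (C1)–(C4), *where $r=4$ now suffices for every $d$.*

(a) *If $p=o(n^q)$, then $P(\tilde N_n=N_n)\to1$. If, in addition,* (C5) *holds and $p_{\mathrm D}=o(n^{q_{\mathrm D}})$, then $P(\tilde N_{\mathrm D,n}=N_{\mathrm D,n})\to1$.*

(b) *If $\limsup p/n^q>0$, no selector of $N_n$ is uniformly consistent over these models. If $\limsup p_{\mathrm D}/n^{q_{\mathrm D}}>0$, the same is true of $N_{\mathrm D,n}$, even under* (C5).

Neither boundary depends on $d$. Nor does the second depend on the small-ball exponent $\tau$ that enters CGI's bound on $p_{\mathrm D}$.

## 4 Comparison of Exponents

Let $p\asymp n^a$ with $1\le a<q$, and write $\min_{j\in N_n}\beta_j^2\asymp n^{-\gamma}$. Table 1 compares the results under (C1)–(C4) and bounded eigenvalues. It ignores logarithmic and arbitrarily slowly growing factors, and gives CGI the most favorable choice $\underline q\uparrow q$.

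Table 1: Guaranteed and optimal exponents.

| | CGI | OGA (Theorem 4) | Optimal (Theorems 1 and 2) |
|---|---|---|---|
| Range of $a$ | $a<q(\frac12-d)$ | $a<\frac q2$ | $a<q$ |
| Exponent of $1/n$ in $\mathcal L$ | $\frac12-d-\frac aq$ | $\min\{\frac{1-2d}{2-2d},\frac12-\frac aq\}$ | $\min\{\frac{1-2d}{2-2d},\frac{q-a}{2q-1}\}$ |
| Strict upper limit for $\gamma$ | $\frac12-d-\frac aq$ | not studied | $\min\{1-2d,\frac{2(q-a)}{2q-1}\}$ |

For example, take $d=0.3$ and $a=1.4$, which is close to one of CGI's simulation settings, and let $q=8$. Their prediction and selection exponents both equal $0.025$. The optimal ones are $2/7$ and $0.4$, and OGA itself attains the former. The admissible range of dimensions grows from $a<1.6$ to $a<8$.

## 5 Concluding Remarks

Under (C1)–(C4), the moment bound (2) determines the largest dimension at which variables can be selected, while long memory only limits how small the coefficients may be. Any theory that allows $p$ to reach $n^q$ must assume more about the joint dependence of the inputs. Stronger conditions on the errors or on the marginal tails of the inputs do not help.

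These are worst-case results, and the least favorable designs depend on $n$, so particular designs may allow faster rates. We have not removed the logarithmic gap in the memory terms or treated dispersion coefficients that tend to zero, and our tuning parameters depend on the constants of the class. It also remains to be seen whether a polynomial-time method attains the selection threshold in (4).

## Appendix A Proofs of Theorems 1–6

Write $\boldsymbol D=\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma$. Suppose that, given a $\sigma$-field $\mathcal G$, the $\boldsymbol x_t$ are independent centered Gaussian vectors with unit variances. Then the Marcinkiewicz–Zygmund inequality gives

$$E\big|n^{1/2}\{\hat\Gamma_{ij}-E(\hat\Gamma_{ij}\mid\mathcal G)\}\big|^{2q}\le C. \tag{A.1}$$

The first two lemmas provide the least favorable designs.

**Lemma A.1.** *Let $1\le s\le p/2$, $B=2\lfloor p/(2s)\rfloor$, and $\pi_s=\min\{1,(s\delta_n)^{2q-1}\}$. Let $A_1,\dots,A_B$ be disjoint index sets of size $s$, with indicator vectors $\boldsymbol1_{A_k}$. There is a strictly stationary design satisfying* (C2), *with $\boldsymbol\Gamma=\boldsymbol I$ and with each input a Gaussian white noise, that has the following property. With probability at least $\pi_s/2$, the set $\{1,\dots,B\}$ can be divided into pairs $\{k,l\}$ such that $\boldsymbol X\boldsymbol1_{A_l}=\pm\boldsymbol X\boldsymbol1_{A_k}$.*

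PROOF. Cut the time axis into episodes of length $2n$, with a uniformly distributed offset. Independently across episodes, declare an episode active with probability $\pi_s$. For each active episode, draw a uniform perfect matching of $\{1,\dots,B\}$ and an independent uniform sign for each matched pair. Let $\mathcal G$ be generated by all these choices.

Let $g_{tj}$ be i.i.d. standard normal and independent of $\mathcal G$, and let $\bar g_{tk}$ be their average over $j\in A_k$. If $k<l$ are matched at time $t$ with sign $\zeta$, put

$$x_{tj}=g_{tj}-\bar g_{tl}+\zeta\bar g_{tk},\qquad j\in A_l.$$

In all other cases put $x_{tj}=g_{tj}$.

Given $\mathcal G$, the $\boldsymbol x_t$ are independent Gaussian vectors. Their covariance matrices equal $\boldsymbol I$, except for the entries $\zeta/s$ between matched sets. Hence each input is Gaussian white noise, and averaging over the signs gives $\boldsymbol\Gamma=\boldsymbol I$.

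The sample meets at most two episodes. Therefore $E(D_{ij}\mid\mathcal G)$ is bounded by $1/s$ in absolute value and is nonzero with probability at most $2\pi_s/(B-1)\le8\pi_ss/p$. It follows that

$$E|n^{1/2}E(D_{ij}\mid\mathcal G)|^{2q}\le\frac{8\pi_sn^q}{p\,s^{2q-1}}\le8,$$

which, together with (A.1), yields (2). Finally, with probability at least $\pi_s/2$ the whole sample lies in one active episode. On this event, $\boldsymbol X\boldsymbol1_{A_l}=\zeta\boldsymbol X\boldsymbol1_{A_k}$ for every matched pair. □

**Lemma A.2.** *Let $1\le m<n/2$. For $j\le m$, put $x_{tj}=\sqrt2\cos(2\pi jt/n+\phi_j)$, with independent uniform phases $\phi_j$. Let the remaining inputs be i.i.d. standard normal and independent of the phases. This design is strictly stationary and satisfies* (C2) *with $\boldsymbol\Gamma=\boldsymbol I$. Moreover, if $\boldsymbol\Sigma$ is the $n\times n$ autocovariance matrix of the spectral density $(2\pi)^{-1}|1-e^{\mathrm i\omega}|^{-2d}$, then*

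$$\max_{j\le m}\boldsymbol X_j^\top\boldsymbol\Sigma^{-1}\boldsymbol X_j\le Cn^{1-2d}m^{2d}. \tag{A.2}$$

PROOF. Stationarity and $\boldsymbol\Gamma=\boldsymbol I$ follow from the choice of the phases. For $i,j\le m$, orthogonality at the Fourier frequencies gives $D_{ij}=0$. Given the phases, every other $D_{ij}$ is an average of independent centered variables with bounded moments. Thus (2) holds.

Let $\varphi$ equal 1 on $[0,1]$, vanish outside $(-1,2)$, and be linear in between. Put $h_t=\varphi(t/n)x_{tj}$ for $t\in\mathbb Z$, and $H(\omega)=\sum_th_te^{\mathrm it\omega}$. Then $\sum_th_t^2\le6n$ and $\sum_t(h_t-h_{t-1})^2\le Cm^2/n$.

For $\boldsymbol v\in\mathbb R^n$ we have $\boldsymbol v^\top\boldsymbol X_j=\sum_{t=1}^nv_th_t$. Parseval's identity and the Cauchy–Schwarz and Hölder inequalities give

$$\begin{aligned}(\boldsymbol v^\top\boldsymbol X_j)^2&\le\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v\cdot\frac1{2\pi}\int_{-\pi}^\pi|H(\omega)|^2|1-e^{\mathrm i\omega}|^{2d}\,d\omega\\&\le\boldsymbol v^\top\boldsymbol\Sigma\boldsymbol v\,\Big(\sum_th_t^2\Big)^{1-d}\Big(\sum_t(h_t-h_{t-1})^2\Big)^d.\end{aligned}$$

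Taking $\boldsymbol v=\boldsymbol\Sigma^{-1}\boldsymbol X_j$ proves (A.2). □

**Proof of Theorem 1.** It suffices to obtain each of the two terms separately. Let $\sigma_t=1$, and let $\{\epsilon_t\}$ be Gaussian fractionally integrated noise of order $d$. Its spectral density is the one in Lemma A.2, and $0<\psi_j=\prod_{i=1}^j\{1-(1-d)/i\}\le(1+j)^{d-1}$, so (C1) holds.

For the dimension term, use the design of Lemma A.1 and the $2B$ coefficient vectors $\pm b\boldsymbol1_{A_k}$, where $sb\le R$. The law of $(\boldsymbol X,\boldsymbol\eta)$ is the same for all of them. On the event of Lemma A.1, these vectors fall into pairs that produce identical data $(\boldsymbol X,\boldsymbol y)$.

The two members of a pair have disjoint supports and are at squared distance $2sb^2$. Thus any selector is wrong for at least one of them, and any estimate has $\mathcal L\ge sb^2/2$ for at least one of them. Averaging over the $2B$ vectors gives

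$$\sup P(\hat N\ne N_n)\ge\pi_s/4,\qquad \sup P(\mathcal L(\hat{\boldsymbol\beta})\ge sb^2/2)\ge\pi_s/4. \tag{A.3}$$

Since $p\ge n$, we have $1/\delta_n\le n^{1/2}$. The choice $s=\min\{\lfloor R/b\rfloor,\lceil n^{1/2}\rceil\}$ gives the first term of (7). The choice $s=\lceil1/\delta_n\rceil$, $b=R/s$ gives $\pi_s=1$ and $sb^2/2\ge R^2\delta_n/4$, which is the second term of (8).

For the memory term, use the design of Lemma A.2. The Kullback–Leibler divergence between two coefficient vectors that differ by $\boldsymbol v$ is $E(\boldsymbol v^\top\boldsymbol X^\top\boldsymbol\Sigma^{-1}\boldsymbol X\boldsymbol v)/2$. With $m=2$, (A.2) bounds the divergence between $b\boldsymbol1_{\{1\}}$ and $b\boldsymbol1_{\{2\}}$ by $Cb^2n^{1-2d}$. A test between two laws with divergence $\mathcal K$ has maximal error probability at least $e^{-\mathcal K}/4$ (Tsybakov, 2009, Theorem 2.2). This gives the second term of (7).

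Next take $m=\lceil C_1n^{(1-2d)/(2-2d)}\rceil$. Let $\beta_1,\dots,\beta_m$ be independent and uniform on $\{\pm R/m\}$, and set the other coefficients to zero. By (A.2), changing one sign produces a divergence of at most $Cn^{1-2d}m^{2d-2}$, which is below $1/8$ for large $C_1$. By Pinsker's inequality, the total variation distance is then at most $1/4$.

Any estimate therefore has at least $3m/8$ wrong signs on average, and so has at least $m/8$ wrong signs with probability at least $2/7$. On that event $\mathcal L\ge R^2/(8m)$, which gives the first term of (8). □

Two further lemmas are needed for the upper bounds.

**Lemma A.3.** *Assume* (C1).

(a) *For every $L>0$ there is a decomposition $\boldsymbol\eta=\boldsymbol\eta'+\boldsymbol\eta''$ such that $E\|\boldsymbol\eta''\|_n^2\le CL^{2d-1}$ and, for every $\boldsymbol a\in\mathbb R^n$ determined by $\boldsymbol X$ and every $u>0$,*

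$$P\big(|\langle\boldsymbol a,\boldsymbol\eta'\rangle_n|>uL^dn^{-1/2}\|\boldsymbol a\|_n\mid\boldsymbol X\big)\le2e^{-cu^2}.$$

(b) *Let $p\le n^q$. Consider finitely many subspaces $V_i$ of $\mathbb R^n$ determined by $\boldsymbol X$, with projections $\boldsymbol\Pi_i$ and nonrandom integer labels $k_i\ge k_0\ge1$. Suppose that $\dim V_i\le2k_i$ and that at most $(p+1)^k$ subspaces have label $k$. Then*

$$\max_i\frac{k_0}{k_i}\|\boldsymbol\Pi_i\boldsymbol\eta\|_n^2=O_p\big((k_0\log n/n)^{1-2d}\big).$$

PROOF. Let $I_0=[0,1]$ and $I_k=(2^{k-1},2^k]$ for $k\ge1$. Put $\sigma_t^{(k)}=\sigma_t1\{\sigma_t\in I_k\}$, and let $w_t^{(l)}$ be $w_t1\{|w_t|\in I_l\}$ minus its mean. These variables are bounded by $2^k$ and $2^{l+1}$, and their second moments are at most $C2^{-k(r-2)}$ and $C2^{-l(r-2)}$, respectively.

Because $rd>1$, we can choose $\theta$ with $1/d<\theta<(r-2)/(1-2d)$. Set $L_{kl}=L2^{-\theta(k+l)}$ and

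$$\eta_t'=\sum_{k,l\ge0}\sigma_t^{(k)}\sum_{j:\,1+j\le L_{kl}}\psi_jw_{t-j}^{(l)}.$$

Then $\eta_t''=\eta_t-\eta_t'$ is the corresponding sum over $1+j>L_{kl}$. For every $x>0$,

$$\sum_{1+j\le x}|\psi_j|\le Cx^d,\qquad\sum_{1+j>x}\psi_j^2\le Cx^{2d-1}.$$

Independence and Minkowski's inequality now yield

$$\{E(\eta_t'')^2\}^{1/2}\le C\sum_{k,l}2^{-(k+l)(r-2)/2}L_{kl}^{d-1/2}\le CL^{d-1/2}.$$

Given $\{(\boldsymbol x_t,\sigma_t)\}$, the $(k,l)$ term of $\boldsymbol a^\top\boldsymbol\eta'$ is a linear combination of the independent variables $w_t^{(l)}$. By Young's convolution inequality, its coefficient vector has $L_2$-norm at most $C2^kL_{kl}^d\|\boldsymbol a\|_2$. By Hoeffding's inequality, this term has sub-Gaussian norm at most

$$C2^{k+l}L_{kl}^d\|\boldsymbol a\|_2=C2^{-(k+l)(\theta d-1)}L^d\|\boldsymbol a\|_2.$$

Summing these norms over $k$ and $l$ proves (a).

For (b), take $L=n/(k_0\log n)$. The unit sphere of $V_i$ has a $1/2$-net of at most $25^{k_i}$ points. Apply (a) to each point with $u^2=C_1k_i\log n$. Outside an event of probability at most $2\sum_{k\ge1}\{25(p+1)n^{-cC_1}\}^k$, which is $o(1)$ for large $C_1$, we have for all $i$

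$$\|\boldsymbol\Pi_i\boldsymbol\eta'\|_n^2\le4C_1k_iL^{2d}\log n/n=4C_1(k_i/k_0)L^{2d-1}.$$

Since $\|\boldsymbol\Pi_i\boldsymbol\eta''\|_n^2\le\|\boldsymbol\eta''\|_n^2=O_p(L^{2d-1})$, part (b) follows. □

**Lemma A.4.** *Assume* (C2) *and* (C4). *For every nonrandom $S$ with $\sharp(S)\le K_n$,*

$$P(S\text{ is not stable})\le CK_n^{2q-1}p/n^q.$$

PROOF. As in the debiased Lasso (van de Geer et al., 2014), we use the columns of $\boldsymbol\Theta=\boldsymbol\Gamma^{-1}$ as test vectors. By (2), (C4) and Minkowski's inequality, every entry of $\boldsymbol\Theta\boldsymbol D$ and of $\boldsymbol\Theta\boldsymbol D\boldsymbol\Theta$ has $2q$-th absolute moment at most $Cn^{-q}$. Define

$$F_1^2=\sum_{i,j\in S}(\boldsymbol\Theta\boldsymbol D\boldsymbol\Theta)_{ij}^2,\qquad W_j=\sum_{i\in S}(\boldsymbol\Theta\boldsymbol D)_{ij}^2,\qquad F_2^2=\max_{\sharp(J)\le2K_n}\sum_{j\in J}W_j.$$

Then $EF_1^{2q}\le C\sharp(S)^{2q}n^{-q}$ and $EW_j^q\le CK_n^qn^{-q}$. Hölder's inequality gives $F_2^{2q}\le(2K_n)^{q-1}\sum_{j=1}^pW_j^q$. Since $\sharp(S)\le\min\{K_n,p\}$, Markov's inequality yields

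$$P(F_1>M\text{ or }F_2>1/4)\le CK_n^{2q-1}p/n^q.$$

Suppose that $F_1\le M$ and $F_2\le1/4$. Let $\boldsymbol v$ have at most $2K_n$ nonzero entries, and put $\boldsymbol u=\boldsymbol\Theta\boldsymbol v_S$. Then

$$\|\boldsymbol X\boldsymbol u\|_n^2=\boldsymbol v_S^\top(\boldsymbol\Theta+\boldsymbol\Theta\boldsymbol D\boldsymbol\Theta)\boldsymbol v_S\le2M\|\boldsymbol v_S\|_2^2.$$

Consequently,

$$\|\boldsymbol v_S\|_2^2=\boldsymbol u^\top\boldsymbol\Gamma\boldsymbol v=\langle\boldsymbol X\boldsymbol u,\boldsymbol X\boldsymbol v\rangle_n-\boldsymbol v_S^\top\boldsymbol\Theta\boldsymbol D\boldsymbol v\le\|\boldsymbol v_S\|_2\big\{(2M)^{1/2}\|\boldsymbol X\boldsymbol v\|_n+F_2\|\boldsymbol v\|_2\big\},$$

which implies (5) for $S$. □

**Proof of Theorem 2.** For (a), write $S=N_n$. By (9), $\sharp(S)\le K_n$ and $p=o(n^q)$. By Lemma A.4, $S$ is stable with probability tending to one.

For $J\ne S$, let $\boldsymbol f_J=(\boldsymbol I-\boldsymbol H_J)\boldsymbol X\boldsymbol\beta$, and let $k_J$ be the size of the symmetric difference of $J$ and $S$. Let $\boldsymbol\Pi_J$ project onto the space spanned by $\boldsymbol f_J$ and the range of $\boldsymbol H_{S\cup J}-\boldsymbol H_S$. This space has dimension at most $k_J+1\le2k_J$, and at most $p^k$ sets have $k_J=k$. Lemma A.3(b) with $k_0=1$ gives

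$$\Xi_n:=\max_{J\ne S}\|\boldsymbol\Pi_J\boldsymbol\eta\|_n^2/k_J=O_p(\lambda_n^2).$$

Using $\|\boldsymbol H_J\boldsymbol\eta\|_n\le\|\boldsymbol H_{S\cup J}\boldsymbol\eta\|_n$, we obtain

$$\begin{aligned}\|(\boldsymbol I-\boldsymbol H_J)\boldsymbol y\|_n^2-\|(\boldsymbol I-\boldsymbol H_S)\boldsymbol y\|_n^2&\ge\|\boldsymbol f_J\|_n^2+2\langle\boldsymbol f_J,\boldsymbol\eta\rangle_n-\|(\boldsymbol H_{S\cup J}-\boldsymbol H_S)\boldsymbol\eta\|_n^2\\&\ge\tfrac12\|\boldsymbol f_J\|_n^2-3k_J\Xi_n.\end{aligned}$$

Now $\boldsymbol f_J=\boldsymbol X\boldsymbol v$ for a vector $\boldsymbol v$ that is supported on $S\cup J$ and agrees with $\boldsymbol\beta$ on $S\setminus J$. If $S$ and $J$ are stable, (6) and (9) give, for large $n$,

$$\|\boldsymbol f_J\|_n^2\ge b_n^2\,\sharp(S\setminus J)/(32M)\ge4G_n\,\sharp(S\setminus J).$$

The penalties differ by $G_n\{\sharp(J\setminus S)-\sharp(S\setminus J)\}$. Hence the criterion at $J$ exceeds that at $S$ by at least $k_J(G_n-3\Xi_n)$. By (9), this is positive for all such $J$ with probability tending to one.

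For (b), take $c_\varrho\le1$. If $K_n=0$, the estimate is zero and $\mathcal L\le R^2\le R^2(\rho_n+\delta_n)/c_\varrho$. Otherwise $p<n^q$ and $K_n\le1/\rho_n$, and the latter inequality is equivalent to

$$(K_n\log n/n)^{1-2d}\le1/K_n. \tag{A.4}$$

Let $S$ index the $\min\{K_n,p\}$ largest $|\beta_j|$. Then $\|\boldsymbol\beta-\boldsymbol\beta_S\|_2^2\le R^2/K_n$, and so $E\|\boldsymbol X(\boldsymbol\beta-\boldsymbol\beta_S)\|_n^2\le MR^2/K_n$. By Lemma A.4, $S$ is stable with probability at least $1-\varrho/2$ if $c_\varrho$ is small.

On that event, $\hat{\boldsymbol\beta}(\hat N_n)$ fits $\boldsymbol y$ at least as well as $\boldsymbol\beta_S$. Hence $\boldsymbol v=\hat{\boldsymbol\beta}(\hat N_n)-\boldsymbol\beta_S$ obeys

$$\|\boldsymbol X\boldsymbol v\|_n\le2\|\boldsymbol X(\boldsymbol\beta-\boldsymbol\beta_S)\|_n+2\max_{\sharp(J)\le K_n}\|\boldsymbol H_{S\cup J}\boldsymbol\eta\|_n.$$

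The right-hand side is $O_p(K_n^{-1/2})$, by (A.4) and Lemma A.3(b) with all labels equal to $K_n$. The conclusion follows from (6), $\lambda_{\max}(\boldsymbol\Gamma)\le M$, and $1/K_n\le2(\rho_n+\delta_n)/c_\varrho$. □

**Proof of Theorem 3.** For later use, let the response be $\boldsymbol X\boldsymbol\beta+\boldsymbol e$ for an arbitrary random vector $\boldsymbol e$, and define

$$U=\sup_{\|\boldsymbol v\|_1\le2R}\{\langle\boldsymbol e,\boldsymbol X\boldsymbol v\rangle_n-\|\boldsymbol X\boldsymbol v\|_n^2\}.$$

We compare the iterates with a nonrandom path. Set $\boldsymbol\beta_0^*=\boldsymbol0$, let $\boldsymbol\beta_k^*$ minimize $\mathcal L(\boldsymbol v)+\|\boldsymbol v-\boldsymbol\beta_{k-1}^*\|_2^2$ over $\|\boldsymbol v\|_1\le R$, and put $\boldsymbol u_k=\boldsymbol\beta_k^*-\boldsymbol\beta$. The first-order condition, evaluated at the feasible point $\boldsymbol\beta$, is $(\boldsymbol\Gamma\boldsymbol u_k+\boldsymbol u_k-\boldsymbol u_{k-1})^\top\boldsymbol u_k\le0$. Thus $(1+1/M)\|\boldsymbol u_k\|_2\le\|\boldsymbol u_{k-1}\|_2$, and $\|\boldsymbol u_T\|_2^2\le R^2e^{-T/M}$.

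Let $\boldsymbol\Delta_k=\tilde{\boldsymbol\beta}_k-\boldsymbol\beta_k^*$. Evaluate the first-order condition of each of the two programs at the solution of the other, and add. This gives

$$(\hat{\boldsymbol\Gamma}\boldsymbol\Delta_k+\boldsymbol D\boldsymbol u_k-\boldsymbol X^\top\boldsymbol e/n+\boldsymbol\Delta_k-\boldsymbol\Delta_{k-1})^\top\boldsymbol\Delta_k\le0.$$

Let $Q_k$ be the $L_2$-norm of those entries of $\boldsymbol D\boldsymbol u_k$ that exceed $\delta_n$ in absolute value. Since $\|\boldsymbol\Delta_k\|_1\le2R$, the last display implies

$$\tfrac12(\|\boldsymbol\Delta_k\|_2^2-\|\boldsymbol\Delta_{k-1}\|_2^2)\le U+2R\delta_n+Q_k\|\boldsymbol\Delta_k\|_2.$$

Summing over $k$ and solving the resulting quadratic inequality yields

$$\max_{k\le T}\|\boldsymbol\Delta_k\|_2^2\le4TU+8RT\delta_n+4\Big(\sum_{k=1}^TQ_k\Big)^2.$$

Because $\boldsymbol u_k$ is nonrandom and $\|\boldsymbol u_k\|_1\le2R$, (2) gives $EQ_k^2\le Cpn^{-q}\delta_n^{2-2q}=C\delta_n$. Therefore,

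$$\|\tilde{\boldsymbol\beta}_T-\boldsymbol\beta\|_2^2\le2R^2e^{-T/M}+8TU+O_p(T^2\delta_n). \tag{A.5}$$

For any decomposition $\boldsymbol e=\boldsymbol e'+\boldsymbol e''$,

$$U\le2R\max_j|\langle\boldsymbol X_j,\boldsymbol e'\rangle_n|+\|\boldsymbol e''\|_n^2/4. \tag{A.6}$$

Also, (2) and $p\le n^q$ imply $\max_j\|\boldsymbol X_j\|_n=O_p(1)$. When $\boldsymbol e=\boldsymbol\eta$, apply Lemma A.3(a) with $L=(n/\log n)^{1/(2-2d)}$, for which $L^{2d-1}=L^d(\log n/n)^{1/2}=\rho_n$. A union bound over $j$ gives $U=O_p(\rho_n)$, and (A.5) completes the proof. □

**Proof of Theorem 4.** Let $\mu=\max_{i,j}|D_{ij}|$. By (2), $\mu=O_p(p^{1/q}n^{-1/2})$, so $K_n\mu=o_p(1)$. We may therefore assume $\max_j\|\boldsymbol X_j\|_n^2\le2$.

Theorem 2.3 of Barron et al. (2008) states that, for a dictionary of unit vectors $g_j$ in a Hilbert space and any $h=\sum_jc_jg_j$, the residual of $f$ after $m$ steps of OGA has squared norm at most $\|f-h\|^2+4(\sum_j|c_j|)^2/m$. Apply it with $f=\boldsymbol y$ and $h=\boldsymbol X\boldsymbol\beta$. With $\boldsymbol\Delta=\hat{\boldsymbol\beta}(\hat J_m)-\boldsymbol\beta$, we obtain

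$$\|\boldsymbol X\boldsymbol\Delta\|_n^2\le2\langle\boldsymbol\eta,\boldsymbol X\boldsymbol\Delta\rangle_n+8R^2/m.$$

Let $\boldsymbol\Pi_J$ project onto the span of $\boldsymbol X\boldsymbol\beta$ and $\{\boldsymbol X_j:j\in J\}$. By Lemma A.3(b) and (A.4), uniformly in $m\le K_n$,

$$\|\boldsymbol X\boldsymbol\Delta\|_n^2\le4\max_{\sharp(J)\le K_n}\|\boldsymbol\Pi_J\boldsymbol\eta\|_n^2+16R^2/m=O_p(K_n^{-1})+16R^2/m. \tag{A.7}$$

Write $\mathcal L=\boldsymbol\Delta^\top\boldsymbol\Gamma\boldsymbol\Delta$. We claim that $\|\boldsymbol\Delta\|_1^2\le C+Cm\mathcal L$. Under (C4), this follows from $\|\boldsymbol\Delta\|_1\le R+m^{1/2}\|\boldsymbol\Delta\|_2$.

Under (A5), let $\boldsymbol\beta^\circ$ be the coefficient vector of the population projection of $\boldsymbol x_t^\top\boldsymbol\beta$ on the inputs indexed by $J$, evaluated at $J=\hat J_m$. Then $\|\boldsymbol\beta^\circ\|_1\le(1+M_{\mathrm L})R$, and Pythagoras' theorem gives $\|\hat{\boldsymbol\beta}(\hat J_m)-\boldsymbol\beta^\circ\|_1^2\le m\mathcal L/\delta_{\mathrm L}$. The claim again follows.

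Consequently,

$$\mathcal L\le\|\boldsymbol X\boldsymbol\Delta\|_n^2+\mu\|\boldsymbol\Delta\|_1^2\le\|\boldsymbol X\boldsymbol\Delta\|_n^2+C\mu+CK_n\mu\mathcal L.$$

Combining this with (A.7) and $K_n\mu=o_p(1)$ proves (10). □

**Proof of Theorem 5.** Let $s=\lceil n^{1/4}\rceil$ and $h=2s^{-1/2}$. Let $g_{tj}$, $0\le j\le p$, be i.i.d. standard normal, and put $F_t=s^{-1/2}\sum_{j=1}^sg_{tj}$. Independently, draw two distinct indices $j_1,j_2$ uniformly from $\{s+1,\dots,p\}$ and two independent uniform signs $\zeta_1,\zeta_2$. Define

$$x_{tj_1}=\zeta_1\{hF_t+(1-h^2)^{1/2}g_{t0}\},\qquad x_{tj_2}=\zeta_2\{hF_t-(1-h^2)^{1/2}g_{t0}\},$$

and $x_{tj}=g_{tj}$ for all other $j\ge1$. Let $\beta_j=R/s$ for $j\le s$ and $\beta_j=0$ otherwise, so that $y_t=Rs^{-1/2}F_t+\eta_t$.

The random signs make $\boldsymbol\Gamma=\boldsymbol I$. Given the indices and signs, two distinct inputs are correlated in only two cases. Either they form the pair $\{j_1,j_2\}$, which has probability $O(p^{-2})$. Or one index is at most $s$ and the other is in $\{j_1,j_2\}$, which has probability $O(p^{-1})$ and gives correlation $\pm2/s$. Since $n^qp^{-2}+n^qs^{-2q}p^{-1}\le2$, (A.1) shows that (2) holds.

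Condition on the indices and signs. Changing the sign of a column does not affect the choices made by OGA, so we may take $\zeta_1=\zeta_2=1$. With probability tending to one, all sample second moments of $F_t$, $\eta_t$ and the $g_{tj}$ are within $\nu_n=C(\log n/n)^{1/2}=o(1/s)$ of their expectations. We work on this event.

At the first step, $\langle\boldsymbol X_j,\boldsymbol y\rangle_n/\|\boldsymbol X_j\|_n$ equals, up to $o(1/s)$, the value $2R/s$ for $j\in\{j_1,j_2\}$, $R/s$ for $j\le s$, and zero otherwise. Hence OGA selects $j_1$ or $j_2$, say $j_1$, with coefficient $(2+o(1))R/s$. At the second step, the corresponding values are $4R/s$ for $j_2$, $R/s$ for $j\le s$, and zero otherwise. Thus $\hat J_2=\{j_1,j_2\}$.

Now let $J\supseteq\{j_1,j_2\}$ with $\sharp(J)\le s/2$. Regression on the inputs in $J$ is equivalent to regression on $F_t$, $g_{t0}$, and $g_{tj}$, $j\in J\setminus\{j_1,j_2\}$. The covariance matrix of these variables has smallest eigenvalue at least $1-2^{-1/2}$, and its sample version differs from it by at most $s\nu_n=o(1)$ in spectral norm. Uniformly in $J$, the fitted coefficient of $F_t$ is therefore

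$$Rs^{-1/2}+O(s^{1/2}\nu_n)=(R+o(1))s^{-1/2}.$$

This coefficient equals $h(\hat\beta_{j_1}+\hat\beta_{j_2})$, so $\hat\beta_{j_1}+\hat\beta_{j_2}=R/2+o(1)$. Since $\beta_{j_1}=\beta_{j_2}=0$, we conclude that $\mathcal L(\hat{\boldsymbol\beta}(J))\ge\hat\beta_{j_1}^2+\hat\beta_{j_2}^2\ge R^2/8-o(1)$. □

**Proof of Theorem 6.** The bound on $\psi_j$ remains valid when $d$ is increased. We may thus assume $d>1/4$, so that $r=4>1/d$. By Theorem 3, $P(\|\tilde{\boldsymbol\beta}_T-\boldsymbol\beta\|_2<b/2)\to1$, and hence $P(\tilde N_n=N_n)\to1$.

Since $\sharp(N_n)\le R/b$, Lemma A.3(b) then gives $\|\hat{\boldsymbol\eta}-\boldsymbol\eta\|_n=O_p(\lambda_n)$. The function $u\mapsto\log\max\{u^2,(\log n)^{-2}\}$ has Lipschitz constant $2\log n$. It differs from $\log u^2$ by at most $|\log u^2|\,1\{|\log u^2|>2\log\log n\}$. As (C5) implies $E|\log\eta_t^2|^4\le C$, it follows that

$$n^{-1}\sum_{t=1}^n(\ell_t-\log\eta_t^2)^2=o_p(1).$$

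Let $\varepsilon_t=\log\epsilon_t^2-E\log\epsilon_t^2$. The sample means of $\varepsilon_t$ and $\boldsymbol z_t^\top\boldsymbol\alpha$ are $o_p(1)$, by the ergodic theorem and (C5), respectively. Therefore $e_t=\ell_t-\bar\ell-\boldsymbol z_t^\top\boldsymbol\alpha$ satisfies $\|\boldsymbol e-\boldsymbol\varepsilon\|_n=o_p(1)$.

Fix $\varrho>0$. By martingale convergence and truncation, there are an integer $L$ and a bounded, centered function $\varepsilon_t'$ of $(w_t,\dots,w_{t-L+1})$ with $E(\varepsilon_t-\varepsilon_t')^2\le\varrho$. Let $\boldsymbol Z_j=(z_{1j},\dots,z_{nj})^\top$, and note that $\max_j\|\boldsymbol Z_j\|_n=O_p(1)$. Conditioning on $\{\boldsymbol z_t\}$ and applying Hoeffding's inequality to each residue class of $t$ modulo $L$ gives $\max_j|\langle\boldsymbol Z_j,\boldsymbol\varepsilon'\rangle_n|=o_p(1)$.

Since $\varrho$ is arbitrary, (A.6) for the inputs $\boldsymbol z_t$ shows that $U=o_p(1)$. By (A.5), the estimate of $\boldsymbol\alpha$ is within $b/2$ of $\boldsymbol\alpha$ with probability tending to one. This proves (a).

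The first assertion of (b) follows from (7), applied along a subsequence on which $p\ge cn^q$. For the second, generate $\boldsymbol z_t$ by Lemma A.1 with $s=1$ and with $(p_{\mathrm D},q_{\mathrm D})$ in place of $(p,q)$. Take $\alpha_0=0$ and $\boldsymbol\alpha=\pm b\boldsymbol1_{A_k}$. Let the $x_{tj}$ and $\epsilon_t$ be i.i.d. standard normal and independent of $\{\boldsymbol z_t\}$, and keep $\boldsymbol\beta$ fixed.

Then (C1)–(C5) hold, and the data depend on $\boldsymbol\alpha$ only through the values $\boldsymbol z_t^\top\boldsymbol\alpha$. The pairing argument leading to (A.3) shows that every selector fails, for some $\boldsymbol\alpha$, with probability at least $\min\{1,p_{\mathrm D}/n^{q_{\mathrm D}}\}/4$. □
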